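# Federated Empirical Risk Minimization via Adaptive Steiner Points: $\sqrt d$ Rounds with Near-Optimal Communication and Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

High-accuracy methods for federated empirical risk minimization (ERM) pay either in rounds or in bits. Interior point methods need about $\sqrt d$ iterations in dimension $d$, but they collect a vector from every client in every iteration. We show that this collection is unnecessary. For linear models with arbitrary Lipschitz convex losses, $m$ clients and a broadcasting server can reach high accuracy in $\widetilde O(\sqrt d)$ rounds with $\widetilde O(md+d^2)$ bits in total. For $m\ge d$, this is the cost of a single averaging step and is optimal up to logarithmic factors. For arbitrary Lipschitz convex functions, the same number of bits suffices with $\widetilde O(d^{3/4})$ rounds.

The method also gives linear parallel speedup. A black-box maximum of polynomially many affine functions can be minimized with $\widetilde O(d)$ queries in $\widetilde O(\sqrt d)$ rounds. Its parallel complexity with $q\le\sqrt d$ processors is therefore $\widetilde\Theta(d/q)$. Both results come from a cutting plane method whose center is a Steiner point in an adaptively chosen metric.

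## 1 Introduction

ERM covers linear and logistic regression, LASSO, quantile regression and support vector machines. In federated learning (FL), the losses are spread over $m$ clients, and the scarce resources are rounds and bits. Bian, Song and Yin [BSY23] asked whether the fast convergence of an interior point method (IPM) can be retained when the clients compress their messages. They proposed sketching the Hessian, aiming at $\widetilde O(d^{3/2})$ words per iteration.

The strongest published bit bounds that we know are due to Ghadiri et al. [GLP+24]. They use $\widetilde O(md^2)$ bits for general convex sums on a blackboard, and $\widetilde O(md^{3/2}+d^2)$ bits for well-conditioned linear programs. The term $md^{3/2}$ is the price of one vector per client in each of $\sqrt d$ iterations, so compressing only the Hessian cannot remove it.

A similar tension appears in parallel optimization. Cutting plane methods make a nearly optimal number of queries, but they make them one at a time. Nemirovski [Nem94] asked how much additional processors help.

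**Challenges.** A method that saves both resources must answer three questions.

- *How can $\widetilde O(d)$ sampled gradients, over the whole run, replace all the Hessians and nearly all the full gradients?*
- *How can a batch of gradients remain useful after its first few members have changed the iterate?*
- *How can the geometry be learned at the same time, so that the dependence on accuracy is polylogarithmic?*

Our bounds depend on a parameter $w\in[1,\sqrt d]$ called the *width* of a loss (Definition 3.1). It is $1$ for a loss of a linear model, $O(\sqrt{\log N})$ for a maximum of $N\ge2$ affine functions, and at most $\sqrt d$ for every Lipschitz convex function.

**Theorem 1.1** (Informal main result, see Appendix E). *If the following conditions hold*

- *$m$ clients hold $n$ convex losses of width $w$ on the unit ball of $\mathbb R^d$.*
- *The server can broadcast.*

*Then their average can be minimized to error $\epsilon$ in $\widetilde O(\sqrt{dw})$ rounds with $\widetilde O(md+d^2)$ bits in total.*

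**Theorem 1.2** (Informal, see Appendix F). *If the following conditions hold*

- *$f_1,\dots,f_n$ are convex functions of width $w$ on the unit ball.*
- *They are accessible only through first-order queries.*

*Then $\max_j f_j$ can be minimized to error $\epsilon$ in $\widetilde O(\sqrt{dw})$ rounds with $\widetilde O(n\sqrt{dw}+dw)$ queries in total.*

Here $\widetilde O$ hides powers of $\log(nd/\epsilon)$. No smoothness, strong convexity, barrier function or similarity between clients is assumed.

**Contributions.**

- For ERM with linear models, we obtain the round count of an IPM with an average upload of $\widetilde O(d)$ bits per client over the entire run, when $m\ge d$. Appendix G proves a matching lower bound on the bits.
- For arbitrary convex losses, we obtain the same number of bits with polynomially fewer than $d$ rounds.
- For piecewise-linear functions with polynomially many pieces, we determine the parallel complexity for every $q\le\sqrt d$, up to logarithmic factors.

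We do not reach $\sqrt d$ rounds for arbitrary convex losses, and we do not analyze running time.

**Organization.** Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 describes the algorithm, and Section 5 states the lemmas behind its analysis. Section 6 compares it with standard methods, and Section 7 lists open problems. All proofs are in the appendix.

## 2 Related Work

**Distributed Optimization Methods.** The bit complexity of convex optimization goes back to Tsitsiklis and Luo [TL87]. Vempala, Wang and Woodruff [VWW20] studied linear systems, regression and linear programming, and [GLP+24] improved several of their bounds. The $\widetilde O(\sqrt d)$ iteration count for linear programs is due to Lee and Sidford [LS14].

**Parallel Convex Optimization.** Cutting plane methods use $\widetilde O(d)$ queries in as many rounds [LSW15, JLSW20]. Smoothing methods save rounds when $\epsilon$ is large [DBW12, BJL+19, CJJ+23]. For example, [CJJ+23] uses $\widetilde O(d^{1/3}\epsilon^{-2/3})$ rounds. With polynomially many queries per round, $\widetilde\Omega(\sqrt d)$ rounds are necessary for general convex functions [BJL+19]. We take from [BJL+19, CJJ+23] the idea of reusing Gaussian samples at nearby points. Our averaging step is the online-to-batch conversion of [Cut19], and subtracting a reference gradient is standard variance reduction [JZ13].

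**Steiner Points and Perturbed Leaders.** Bubeck et al. [BKL+20] bounded the movement of the Steiner point by the decrease in mean width, and Sellke [Sel20] extended the construction to functions. Centers with small movement have recently been used for first-order oracle bounds in non-Euclidean geometry [MG26]. The same point is the mean of a perturbed leader [KV05]. Our stability argument follows objective perturbation in differential privacy [CMS11] and its use in online learning [AJL+19]. Our choice of metric is a monotone version of the minimal mean width position [GM00]. What we add is a single potential that controls regret, movement and margin, with a budget of $\widetilde O(d)$ at high accuracy.

## 3 Background

Section 3.1 gives notation, Section 3.2 defines the problem, and Section 3.3 recalls Gaussian smoothing.

### 3.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $\xi$ for a standard Gaussian vector. Let $t^+=\max(t,0)$ and $t^-=\max(-t,0)$. For $Q\succ0$, points are measured by $\|x\|_Q=|Q^{1/2}x|$ and slopes by $\|g\|_Q^*=|Q^{-1/2}g|$.

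Let $\epsilon\in(0,1)$ and $R=C_0\ln(2nd/\epsilon)$, where $C_0$ is a sufficiently large absolute constant. Constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $C_0$. A quantity is *polynomially bounded* if it is at most $(ndR/\epsilon)^{O(1)}$. We write $\mathrm{negl}$ for a polynomially bounded quantity times $e^{-\Omega(R)}$. Such terms remain negligible after summation with polynomially bounded total weight.

Throughout, we use

$$
\eta=\frac1{16R^2},\qquad \sigma=\frac1{16wR^3},\qquad \tau=\frac1{R^5\sqrt{dw}},\qquad D=\frac1{512}\sqrt{\frac dw}.
$$

These parameters satisfy

$$
\tau D/\sigma+\tau\sqrt d\le \frac1{16R^2}. \tag{1}
$$

### 3.2 Empirical Risk Minimization

**Definition 3.1** (Width). Let $f=\max_{a\in\mathcal A}a$, where $\mathcal A$ is a compact set of affine functions, called *pieces*, with $|\nabla a|\le1$ and $|a(0)|\le2$. We say that $f$ has *width* $w$ if the slopes of its pieces lie in a union of $N$ subspaces of dimension at most $k$, where $k\ge1$ and $k+\ln N\le w^2$.

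Up to an additive constant, every $1$-Lipschitz convex function on $\mathbb B$ has this form with $k=d$ and $N=1$. We may therefore assume $w\le\sqrt d$. After scaling, a loss $\phi(Ax+b)$ has width $\sqrt k$ when $\phi$ is Lipschitz and convex and $A$ has $k$ rows. This covers losses on blocks of constant dimension, as in [LSZ19, BSY23].

**Definition 3.2** (Federated ERM). Losses $f_1,\dots,f_n$ of width $w$ are divided among $m\le n$ clients. Let $F=\frac1n\sum_jf_j$, let $x^*$ minimize $F$ over $\mathbb B$, and put $F^*=F(x^*)$. The goal is to find $x\in\mathbb B$ with $F(x)\le F^*+\epsilon$.

In a round, each client sends one message and the server broadcasts one reply. Every message is charged once, as in the blackboard model. Public randomness is available, and local computation, including exact integration, is free. Ties are broken by fixed measurable rules.

### 3.3 Gaussian Smoothing

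For a convex function $r$, put

$$
r_Q(y)=\mathbf E\,r(y+\sigma Q^{-1/2}\xi).
$$

This function is convex. By Jensen's inequality,

$$
r\le r_{Q'}\le r_Q\qquad\text{whenever }Q'\succeq Q. \tag{2}
$$

## 4 Steiner Points under FL

Section 4.1 introduces an online learner, and Section 4.2 builds the protocol around it.

### 4.1 The Adaptive Steiner Point

The learner's state is a convex function $\mathcal L$ and a matrix $Q\succeq I$. Define

$$
h(\theta)=\max_{x\in\mathbb B}\{\langle\theta,x\rangle-\mathcal L(x)\},\qquad
\Psi(\mathcal L,Q)=\mathbf E_{\theta\sim\mathcal N(0,Q)}h(\theta)-\tfrac12\ln\det Q .
$$

The function $h$ is convex and $1$-Lipschitz. For almost every $\theta$, the maximizer is unique and equals $X(\theta)=\nabla h(\theta)$. With $\theta\sim\mathcal N(0,Q)$, the *center* of the state is $z=\mathbf E X$. For an affine function $a$, put

$$
S(a)=\mathbf E|a(X)|,\qquad P(a)=\mathbf E\,a(X)^+=\tfrac12\big(a(z)+S(a)\big).
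$$

**Definition 4.1** (Learner). Fix $\kappa\in[1/R,1]$ and let $\varphi_a=a+\kappa|a|$. To *reshape* is to replace $Q$ by a minimizer of $\Psi(\mathcal L,Q')$ over $Q'\succeq Q$. The learner starts from $\mathcal L=0$ and $Q=I$, and reshapes. To *feed* it an affine function $a$, add $\varphi_a$ to $\mathcal L$ and reshape.

Appendix B shows that the minimizer exists. Reshaping strengthens the perturbation in directions where $X$ varies too little. This takes the place of maintaining a Hessian.

### 4.2 Our Algorithm

The protocol runs in epochs, each of which halves an error bound $G\in[\epsilon,1]$.

**Setup.** At the start of an epoch, the owner of $f_j$ holds a convex combination $\ell_j$ of its pieces. Everyone knows $\ell=\frac1n\sum_j\ell_j$ and the value $U$ of $F$ at some point of $\mathbb B$. The invariant is

$$
U-\ell(x^*)\le G. \tag{3}
$$

Put $r_j=(f_j-\ell_j)/n\ge0$ for $j\ge1$. The server owns the affine function $r_0=\ell-U$. Then $r=\sum_{j=0}^nr_j$ equals $F-U$. Set $\Omega_{\max}=dR^2/G$ and $K=\tau d$.

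**Algorithm 1** (One epoch). Start a new learner with $\kappa=1/R$, and set $y=0$ and $\Omega=1$. While $\Omega<\Omega_{\max}$, perform the following *step*.

1. Record the learner's center $z$ and matrix $Q$. Put $p=(1-\tau)y+\tau z$ and $\omega=\tau\Omega/(1-\tau)$.
2. Let $\nu_j$ be the law of the maximal piece of $r_j$ at $p+\sigma Q^{-1/2}\xi$, and let $\nu=\sum_{j=0}^n\nu_j$. These measures stay fixed during the step.
3. Advance a clock $s$ from $0$ to $1$ by the batches described below. Write $z(s)$ for the learner's center. *Interrupt* the step as soon as $\|z(s)-z\|_Q>D$. Let $\bar s$ be the final clock value.
4. Put $\bar z=\bar s^{-1}\int_0^{\bar s}z(s)\,ds$ and $y'=(1-\tau)y+\tau\bar z$.
5. If there was no interruption, replace $(\Omega,y)$ by $(\Omega+\omega,y')$. Otherwise, keep whichever of these two pairs has the smaller value of $\Omega\,r_{Q'}(y)$, where $Q'$ is the learner's current matrix.

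The epoch *aborts* once more than $1/(R\tau)$ steps have been interrupted. It also aborts, interrupting the current step, once the learner has been fed $dR^6$ functions.

**Local update.** At the start of a batch, let $\widehat Q$ be the learner's current matrix, and define

$$
\lambda(a)=\frac{2\|\nabla a\|^*_{\widehat Q}}{\eta}+\frac1{(n+1)\Omega_{\max}},\qquad \Lambda=\int\lambda\,d\nu .
$$

Each client reports its share of $\Lambda$, and the server announces the duration $\Delta=\min\{1-s,\,K/(\omega\Lambda)\}$. The owner of $r_j$ draws a Poisson sample of pieces with mean measure $\omega\Delta\lambda(a)\,\nu_j(da)$. It uploads $a/\lambda(a)$ for each sampled piece $a$.

**Global update.** The server broadcasts the uploaded functions. Public randomness assigns them independent uniform times in $[s,s+\Delta]$, and they are fed to the learner in that order. Every client can then reconstruct the learner's state.

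At the end of the epoch, index the steps by $t$ and put $\Omega'=\sum_t\omega_t\bar s_t$. The new reference data are

$$
U'=F(y),\qquad \ell_j'=\ell_j+\frac n{\Omega'}\sum_t\omega_t\bar s_t\int a\,\nu_{t,j}(da). \tag{4}
$$

Each $\ell_j'$ is again a convex combination of pieces of $f_j$. A client uploads only the sum of its functions $\ell_j'$ and its share of $U'$.

**Communication cost.** A batch takes $O(1)$ rounds and carries at most $K$ affine functions in expectation, over all clients together. Apart from these, a client sends $O(1)$ scalars per round and one affine function per epoch.

## 5 Theoretical Analysis

The analysis has three parts. The first bounds the learner's margin, regret and movement. Its proof is in Appendix B.

**Lemma 5.1** (Learner). *If the following conditions hold*

- *The learner is fed polynomially many affine functions $a_1,a_2,\dots$ with polynomially bounded coefficients, possibly chosen adaptively.*
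- *$\|\nabla a_i\|^*_{Q_i}\le\eta$, where the subscript $i$ refers to the state just before $a_i$ is fed.*

*Then the following statements hold.*

*(a) In every state, every polynomially bounded affine function $a$ satisfies $|a(z)|\le S(a)$ and $\|\nabla a\|_Q^*\le R\,S(a)+\mathrm{negl}$.*

*(b) For every $x\in\mathbb B$,*

$$
\sum_i\Big(a_i(z_i)+\frac\kappa2S_i(a_i)\Big)\le\sum_i\varphi_{a_i}(x)+dR .
$$

*If $\kappa=1$, the same bound holds for $\sum_iP_i(a_i)$.*

*(c) The total movement satisfies*

$$
\sum_i\|z_{i+1}-z_i\|_{Q_i}\le6R\sum_iS_i(a_i)+dR^2 .
$$

*If $\kappa=1$, then $S_i$ may be replaced by $P_i$.*

The second part shows that pieces sampled around the predicted point $p$ remain useful until the center has moved by $D$. Its proof is in Appendix C.

**Lemma 5.2** (Reusing samples). *If the following conditions hold*

- *$r$ is a maximum of polynomially bounded pieces whose slopes lie in $N$ subspaces of dimension at most $k+1$, where $k+\ln N\le w^2$.*
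- *$a_x$ is a fixed choice of piece with $a_x(x)\ge r(x)-\mathrm{negl}$ for $|x|\le dR$.*
- *$(z,Q)$ is a state of the learner in Lemma 5.1. The same or a later state $(z',Q',S')$ satisfies $\|z'-z\|_Q\le D$.*
- *$y\in\mathbb B$, $p=(1-\tau)y+\tau z$, and $\nu$ is the law of $a_x$ for $x=p+\sigma Q^{-1/2}\xi$.*

*Then there is a random point $Y=p+\sigma Q^{-1/2}\xi'$, not depending on $r$, with $\mathbf E|\xi'-\xi|\le1/(16R^2)$, such that*

$$
r_{Q'}\big((1-\tau)y+\tau z'\big)\le\mathbf E\,r(Y)\le(1-\tau)r_Q(y)+\tau\int\Big(a(z')+\frac{S'(a)}{4R}\Big)\nu(da)+\mathrm{negl}.
$$

These lemmas explain the round count. The total movement will be $\widetilde O(d)$, so there are $\widetilde O(d/D)$ interruptions. There are $\widetilde O(1/\tau)$ other steps. Reusing samples requires $\tau D$ to be smaller than $\sigma$, which is about $1/w$. The two counts balance at $\sqrt{dw}$.

The third part, proved in Appendix D, makes this precise.

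**Lemma 5.3** (One epoch). *If the following conditions hold*

- *Algorithm 1 starts with the invariant (3).*
- *$G\in[\epsilon,1]$.*

*Then, with probability $1-O(1/R)$, it does not abort and $U'-\ell'(x^*)\le G/2$, where $\ell'=\frac1n\sum_j\ell'_j$. In expectation it uses $O(R^5/\tau)$ batches and uploads $O(dR^5)$ sampled functions.*

## 6 Compared to Standard Methods

**Model 1: cutting planes with full gradients.** The server runs [JLSW20] and collects a subgradient from every client for each cut. This costs $\widetilde O(d)$ rounds and $\widetilde O(md^2)$ bits. Theorem 1.1 improves both costs for arbitrary convex losses.

**Model 2: a distributed IPM.** The linear programming protocol of [GLP+24] exchanges $\widetilde O(d^{3/2})$ bits with each client. It does not need broadcast, and we claim no improvement in its point-to-point model. The proposal of [BSY23] inverts a sketched $d\times d$ Hessian. As written, that matrix has rank at most the sketch size, so it is singular whenever the sketch compresses. We do not use its lemmas.

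**Model 3: smoothing with acceleration.** The methods of [DBW12, BJL+19, CJJ+23] keep a fixed metric, and their costs are polynomial in $1/\epsilon$. The bound $d^{1/3}\epsilon^{-2/3}$ gives no speedup once $\epsilon\le1/d$. Theorem 1.2 gives a polynomial speedup at every inverse-polynomial accuracy.

## 7 Conclusion and Discussion

For ERM with linear models and $m\ge d$, the round count of an IPM is compatible with near-optimal communication. For piecewise-linear functions, it is compatible with a near-optimal number of queries.

The main question left is whether the dependence on $w$ can be removed. For general convex functions, our bounds give $\widetilde O(d^{3/4})$ rounds, and Theorem 1.2 then needs $\widetilde O(d^{3/2})$ queries when $n=1$. We also do not prove that the $d^2$ term or the round count in Theorem 1.1 is necessary. Finally, an efficient implementation would have to approximate the expectations and the reshaping step.

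# Appendix

**Roadmap.** Appendix A collects probability tools. Appendices B, C and D prove Lemmas 5.1, 5.2 and 5.3. Appendix E proves the main result, Appendix F proves the query bound, and Appendix G gives lower bounds.

## A Probability Tools

**Lemma A.1.** *If the following conditions hold*

- *$\psi:\mathbb R^d\to\mathbb R$ is measurable and polynomially bounded in absolute value.*
- *$(1-t)I\preceq T\preceq I$ and $|b|+t\sqrt d\le\gamma/(2R)$, where $\gamma\le1$.*
- *$V$ is a union of $N$ subspaces of dimension at most $k+1$, where $k\ge1$ and $k+\ln N\le w^2$.*

*Then:*

*(a) $|\mathbf E[\xi\,\psi(\xi)]|\le R\,\mathbf E|\psi(\xi)|+\mathrm{negl}$.*

*(b) $|\mathbf E\psi(b+T\xi)-\mathbf E\psi(\xi)|\le\gamma\,\mathbf E|\psi(\xi)|+\mathrm{negl}$.*

*(c) With probability at least $1-e^{-R}$, we have $\langle g,\xi\rangle\le wR|g|$ for all $g\in V$.*

*Proof.* For (a), project onto a unit vector $v$ and split according to whether $|\langle v,\xi\rangle|\le R$.

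For (b), the logarithm of the density ratio at $x$ is

$$
-\ln\det T+\tfrac12\big(|x|^2-|T^{-1}(x-b)|^2\big).
$$

Under either law, this is a quadratic polynomial in a standard Gaussian, with mean and variance $O(|b|^2+t^2d)$. Such polynomials have subexponential tails on the scale of their $L^2$ norm. Outside a set of probability $e^{-\Omega(R)}$ under both laws, its absolute value is therefore at most $R(|b|+t\sqrt d)\le\gamma/2$. There the density ratio lies in $[1-\gamma,1+\gamma]$.

For (c), the projection of $\xi$ onto one subspace has length greater than $\sqrt{k+1}+u$ with probability at most $e^{-u^2/2}$. Take $u=\sqrt{2\ln N+2R}$ and apply a union bound. ∎

## B The Learner

*Proof of Lemma 5.1.* Let $Z\ge2d$ be a polynomial bound on the sum, over all $i$, of the Lipschitz constant of $\varphi_{a_i}$ and its supremum norm on $\mathbb B$.

**Part 1: range of the potential.** Fix $x\in\mathbb B$, and let $\varrho^2$ be the largest eigenvalue of $Q$. In the definition of $h(\theta)$, try the point $(1-1/Z)x+\theta/(Z|\theta|)$. Since $\mathbf E|\theta|\ge\varrho/2$,

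$$
\Psi(\mathcal L,Q)\ge\frac{\varrho}{2Z}-d\ln\varrho-\mathcal L(x)-2\ge-\mathcal L(x)-O(d\ln Z). \tag{5}
$$

Thus $\Psi(\mathcal L,\cdot)$ is continuous and coercive on $\{Q\succeq I\}$, so reshaping is well defined.

Initially $\Psi\le\sqrt d$, and reshaping never increases it. Hence $\Psi\le\sqrt d+Z$ throughout. By (5), $\varrho\le Z^{O(1)}$. In particular, $0\le\ln\det Q\le dR$.

**Part 2: margin.** The bound $|a(z)|\le S(a)$ is Jensen's inequality. Suppose $g=\nabla a\ne0$. Write $\theta=Q^{1/2}\xi$ and $v=Q^{-1/2}g/\|g\|_Q^*$. For $t\ge0$, the vector

$$
\theta_t=Q^{1/2}(\xi+t\langle v,\xi\rangle v)=\theta+t\langle v,\xi\rangle\frac g{\|g\|_Q^*}
$$

has covariance $Q_t\succeq Q$, with $\det Q_t=(1+t)^2\det Q$. Since the learner has reshaped, the right derivative of $\Psi(\mathcal L,Q_t)$ at $0$ is nonnegative. Dominated convergence gives

$$
\|g\|_Q^*\le\mathbf E\big[\langle v,\xi\rangle\langle g,X\rangle\big]=\mathbf E\big[\langle v,\xi\rangle\,a(X)\big].
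$$

Lemma A.1(a) now proves statement (a).

**Part 3: regret.** Consider feeding $a$. Let $h,X$ and $\widetilde h,\widetilde X$ be the objects before and after adding $\varphi_a$, with $Q$ unchanged. Comparing the two maximizers gives

$$
\varphi_a(\widetilde X)\le h-\widetilde h\le\varphi_a(X). \tag{6}
$$

On the open set $\{a>0\}$, the function $\varphi_a$ equals $(1+\kappa)a$. A local maximizer of a concave function is global. Therefore a point of this set maximizes the new objective at $\theta$ exactly when it maximizes the old objective at $\theta-(1+\kappa)\nabla a$. The same reasoning applies to $\{a<0\}$. Almost surely,

$$
a\big(\widetilde X(\theta)\big)^\pm=a\big(X(\theta-(1\pm\kappa)\nabla a)\big)^\pm .
$$

In the variable $\xi$, these shifts have length at most $2\eta$. Lemma A.1(b), with $\gamma=\kappa/4$, gives

$$
\big|\mathbf E\,a(\widetilde X)^\pm-\mathbf E\,a(X)^\pm\big|\le\frac\kappa4\,\mathbf E\,a(X)^\pm+\mathrm{negl}. \tag{7}
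$$

By (6) and (7), feeding $a$ decreases $\Psi$ by at least

$$
(1+\kappa)\Big(1-\frac\kappa4\Big)\mathbf E\,a(X)^+-(1-\kappa)\Big(1+\frac\kappa4\Big)\mathbf E\,a(X)^--\mathrm{negl}.
$$

This is at least $a(z)+\frac\kappa2S(a)-\mathrm{negl}$. When $\kappa=1$, it is also at least $P(a)-\mathrm{negl}$. Summing and applying (5) proves (b).

**Part 4: movement.** Gaussian integration by parts gives $Q^{1/2}z=\mathbf E[\xi\,h(Q^{1/2}\xi)]$. Let $\widetilde z$ be the center just before reshaping. By Lemma A.1(a), (6) and (7),

$$
\|\widetilde z-z\|_Q\le R\,\mathbf E|h-\widetilde h|+\mathrm{negl}\le3R\,\mathbf E|\varphi_a(X)|+\mathrm{negl}.
$$

Here $\mathbf E|\varphi_a(X)|\le2S(a)$, and it equals $2P(a)$ when $\kappa=1$.

Suppose reshaping produces $Q'$ and $z'$. For an independent $\theta'\sim\mathcal N(0,Q'-Q)$, put

$$
\psi(\theta)=\mathbf E_{\theta'}\widetilde h(\theta+\theta')-\widetilde h(\theta).
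$$

This function is nonnegative by convexity and polynomially bounded by Part 1. We have $z'-\widetilde z=\mathbf E\nabla\psi(\theta)$. Minimality of $Q'$ gives $\mathbf E\psi\le\frac12\ln(\det Q'/\det Q)$. Integrating by parts again,

$$
\|z'-\widetilde z\|_Q\le\frac R2\ln\frac{\det Q'}{\det Q}+\mathrm{negl}.
$$

The logarithms sum to at most $dR$, which proves (c). ∎

## C Reusing Samples

*Proof of Lemma 5.2.* Put

$$
J=(Q^{1/2}Q'^{-1}Q^{1/2})^{1/2}\preceq I,\qquad T=(1-\tau)I+\tau J,\qquad b=\frac\tau\sigma Q^{1/2}(z'-z),
$$

and let $\xi'=b+T\xi$. By (1), $\mathbf E|\xi'-\xi|\le|b|+\tau\sqrt d\le1/(16R^2)$. Moreover,

$$
Y=(1-\tau)\big(y+\sigma Q^{-1/2}\xi\big)+\tau\big(z'+\sigma Q^{-1/2}J\xi\big). \tag{8}
$$

The matrices $T\succeq J$ commute, so $T^2\succeq J^2$. Hence $Y$ has covariance at least $\sigma^2Q'^{-1}$. Jensen's inequality gives the first claimed bound.

Next apply the affine function $a_Y\le r$ to (8). Since $|Y|\le dR$ except with probability $e^{-\Omega(R)}$,

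$$
\mathbf E\,r(Y)\le(1-\tau)r_Q(y)+\tau\,\mathbf E\big[a_Y(z')+\sigma\langle JQ^{-1/2}\nabla a_Y,\xi\rangle\big]+\mathrm{negl}.
$$

For every slope $g$, we have $|JQ^{-1/2}g|=\|g\|_{Q'}^*$. Lemma A.1(c) holds for all slopes at once, so it bounds the inner product by $wR\|\nabla a_Y\|^*_{Q'}$, up to a negligible error in expectation.

The resulting integrand depends only on $Y$. By Lemma A.1(b), with $\gamma=1/(8R)$, its expectation is at most

$$
\int\Big(a(z')+\frac{|a(z')|}{8R}+2\sigma wR\,\|\nabla a\|^*_{Q'}\Big)\nu(da)+\mathrm{negl}.
$$

By Lemma 5.1(a), each of the last two terms in the integrand is at most $S'(a)/(8R)+\mathrm{negl}$. ∎

## D One Epoch

*Proof of Lemma 5.3.* The definition of $\lambda$ makes every fed function polynomially bounded, with slope of dual norm at most $\eta/2$. Dual norms only decrease, so Lemma 5.1 applies. All sums below run until the epoch finishes or aborts.

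**Part 1: progress of the iterate.** Let $z_t(s)$ and $S_{t,s}$ describe the learner at clock time $s$ in step $t$. Define

$$
\mathcal I=\sum_t\omega_t\int_0^{\bar s_t}\!\!\int a(z_t(s))\,\nu_t(da)\,ds,\qquad
\mathcal S=\sum_t\omega_t\int_0^{\bar s_t}\!\!\int S_{t,s}(a)\,\nu_t(da)\,ds .
$$

We track $V=\Omega\,r_Q(y)$, which is initially $O(\sqrt d)$. In one step, let $c$ be the average over $s<\bar s$ of

$$
\int\Big(a(z(s))+\frac{S_s(a)}{4R}\Big)\nu(da).
$$

Subtracting $\ell_j$ adds at most one dimension to each subspace of slopes. We may therefore apply Lemma 5.2 to every $r_j$ at every time $s<\bar s$. Sum over $j$ and average over $s$, using convexity and (2). The pair $(\Omega+\omega,y')$ then has value at most $V+\omega c+\mathrm{negl}$.

The unchanged pair has value at most $V$ by (2). Since $\min(0,c)\le\bar sc$, every step increases $V$ by at most $\omega\bar sc+\mathrm{negl}$. At the end,

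$$
\Omega\,(F(y)-U)\le O(\sqrt d)+\mathcal I+\frac{\mathcal S}{4R}. \tag{9}
$$

**Part 2: regret.** Pieces arrive with intensity $\omega\lambda(a)\nu(da)\,ds$ and are divided by $\lambda(a)$. The quantities $a(z)$, $S(a)$ and $\varphi_a(x^*)$ are positively homogeneous in $a$. Thus the compensation formula for Poisson processes turns Lemma 5.1(b) into

$$
\mathbf E\Big[\mathcal I+\frac{\mathcal S}{2R}\Big]\le\mathbf E\sum_t\omega_t\bar s_t\int\varphi_a(x^*)\,\nu_t(da)+dR .
$$

Write $\varphi_a=(1-\kappa)a+2\kappa a^+$. We have $r_0(x^*)\le0$ and $r_j\ge0$ for $j\ge1$. Hence

$$
\int a(x^*)^+\,\nu_t(da)\le\sum_{j\ge1}r_j(x^*)=F^*-\ell(x^*)\le G .
$$

Using (4) for the linear part, we obtain

$$
\mathbf E\Big[\mathcal I+\frac{\mathcal S}{2R}\Big]\le\mathbf E\big[(1-\kappa)\Omega'(\ell'(x^*)-U)+2\kappa G\Omega'\big]+dR. \tag{10}
$$

Each step has $\omega\le2\tau\Omega_{\max}$, and at most $2/(R\tau)$ steps are interrupted. Consequently,

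$$
\Omega,\Omega'\le3\Omega_{\max},\qquad |\Omega-\Omega'|=O(\Omega_{\max}/R).
$$

Also $0\le U-F^*\le G$ and $G\Omega_{\max}/R=dR$. Combining (9) and (10) gives

$$
\mathbf E\Big[\Omega\,(F(y)-F^*)+(1-\kappa)\Omega'\big(F^*-\ell'(x^*)\big)+\frac{\mathcal S}{4R}\Big]=O(dR). \tag{11}
$$

All three terms are nonnegative. In particular, $\mathbf E\mathcal S=O(dR^2)$.

If the epoch does not abort, then $\Omega,\Omega'\ge\Omega_{\max}/2$. By (11) and Markov's inequality, the probability of finishing with $U'-\ell'(x^*)>G/2$ is $O(1/R)$.

**Part 3: batches.** There are $O(R/\tau)$ steps. Within a step, recompute $\Lambda$ with the learner's current matrix. This value never increases, and it lies between $1/\Omega_{\max}$ and $O(R^2)$. Hence only $O(R^2/\tau)$ batches either end a step or halve $\Lambda$.

Any other batch has $\omega\Delta\Lambda=K$, and the recomputed value stays above $\Lambda/2$. By Lemma 5.1(a),

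$$
\frac K2\le\frac{2R}\eta\cdot(\text{the batch's contribution to }\mathcal S)+\frac{\omega\Delta}{\Omega_{\max}}+\mathrm{negl}.
$$

Summing over these batches shows that their expected number is $O(dR^5/K)=O(R^5/\tau)$. Conditionally on the past, a batch uploads at most $K$ functions in expectation. The expected total is therefore $O(dR^5)$.

**Part 4: aborting.** By Part 3, the learner is fed $dR^6$ functions with probability $O(1/R)$.

Lemma 5.1(c) and the compensation formula bound the expected total movement by $O(dR^3)$. Norms of points only increase, so each interruption in line 3 accounts for movement greater than $D$. The probability of more than $1/(R\tau)$ such interruptions is

$$
O(dR^3/D)\cdot R\tau=O(1/R).
$$

This completes the proof. ∎

## E Main Result

**Theorem E.1** (Formal version of Theorem 1.1). *If the following conditions hold*

- *The losses and the communication model are as in Definition 3.2.*
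- *The parties know $n$, $d$, $w$ and $\epsilon$.*

*Then a protocol with $\widetilde O(\sqrt{dw})$ rounds and $\widetilde O(md+d^2)$ bits finds $x\in\mathbb B$ with $F(x)\le F^*+\epsilon$, with probability at least $9/10$.*

*Proof.* Start with $U=F(0)$, and let $\ell_j$ be a maximal piece of $f_j$ at $0$. Then (3) holds with $G=1$. Run $\lceil\log_2(1/\epsilon)\rceil$ epochs, halving $G$ each time, and output the last $y$.

Have the clients announce their sample counts before uploading. Stop if an epoch would exceed $R$ times either expected cost in Lemma 5.3. Given that the earlier epochs succeeded, an epoch fails or is stopped with probability $O(1/R)$. The total failure probability is $O(1/C_0)$. If all epochs succeed, then $F(y)-F^*\le U-\ell(x^*)\le\epsilon$.

Round each transmitted number to within $e^{-R}$. All these numbers are polynomially bounded, so each takes $O(R)$ bits. Rounding affects the analysis as follows.

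- Since $Q\succeq I$, a rounded sample still has slope of dual norm at most $\eta$.
- Its values of $a(z)$, $S(a)$ and $\varphi_a(x^*)$ change negligibly.
- The function $r_0$ and the comparison in line 5 incur negligible errors.
- The number $\Lambda\ge1/\Omega_{\max}$ has negligible relative error, and it only sets the duration of a batch.

Thus Appendix D remains valid. There are $\widetilde O(1/\tau)=\widetilde O(\sqrt{dw})$ rounds. The samples cost $\widetilde O(d^2)$ bits, the reference functions cost $\widetilde O(md)$, and the scalars cost $\widetilde O(m\sqrt{dw})\le\widetilde O(md)$. ∎

## F Parallel Queries

A query $(j,x)$, for any $x\in\mathbb R^d$, returns a fixed choice of maximal piece of $f_j$ at $x$. This amounts to a value and a subgradient. Exact importance sampling is no longer available, so we first normalize the pieces.

**Theorem F.1** (Formal version of Theorem 1.2). *If the following conditions hold*

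- *$f_1,\dots,f_n$ have width $w$ and are given by this oracle.*
- *$F=\max_jf_j$ has minimum $F^*=F(x^*)$ over $\mathbb B$.*

*Then $\widetilde O(n\sqrt{dw}+dw)$ queries in $\widetilde O(\sqrt{dw})$ rounds suffice to find $x\in\mathbb B$ with $F(x)\le F^*+\epsilon$, with probability at least $9/10$.*

*Proof.* We give a test for a level $u\in[-3,3]$. If $u\ge F^*$, it finds a point of value at most $u+\epsilon/2$ with probability $1-O(1/R)$. Its output can be checked with $n$ queries, so bisection on $u$ proves the theorem. We cut off any test that exceeds the cost derived below, and we assume $u\ge F^*$ from now on.

The test uses a single learner, with $\kappa=1$. It maintains $x_0\in\mathbb B$ and $G>0$ such that every piece of every $f_j$ satisfies

$$
a(x_0)+\frac\sigma2\|\nabla a\|_Q^*\le u+G. \tag{12}
$$

This holds initially with $x_0=0$ and $G=6$, and it persists as $Q$ grows. Each epoch halves $G$. The test outputs $x_0$ once $G\le\epsilon/2$.

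**Part 1: normalization.** During an epoch, put

$$
\widehat a=\frac{a-u}{u+2G-a(x_0)},\qquad r_j=\max\Big\{0,\ \max_{a\text{ a piece of }f_j}\widehat a\Big\}.
$$

By (12), the denominator is at least $G+\frac\sigma2\|\nabla a\|_Q^*$. The normalized pieces are therefore polynomially bounded, and

$$
\|\nabla\widehat a\|_Q^*\le2/\sigma,\qquad\widehat a(x^*)\le0,\qquad\widehat a(x_0)\le1 .
$$

For $t\ge0$, the condition $r_j(x)\le t$ is equivalent to

$$
f_j\Big(\frac{x+tx_0}{1+t}\Big)\le u+\frac{2Gt}{1+t}.
$$

When this fails, the returned piece has $\widehat a(x)>t$. For $|x|\le dR$, bisection with $O(R)$ queries thus finds a piece of $r_j$ that is maximal at $x$ up to a negligible error. This is our selection rule in Lemma 5.2.

**Part 2: an epoch.** Start from $y=x_0$, and put $K'=\lceil\tau dwR^7\rceil$. A step proceeds as follows.

1. Record $(z,Q)$ and put $p=(1-\tau)y+\tau z$.
2. Estimate each $r_{j,Q}(p)$ from $\lceil R^3\rceil$ samples. Let $\pi_j$ be proportional to the exponential of $R$ times this estimate.
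3. Draw $K'$ independent pieces from $\nu=\sum_j\pi_j\nu_j$, where $\nu_j$ is the law in Lemma 5.2 for $r_j$. Multiply them by $\eta\sigma/2$ and feed them in order.
4. If the center stays within $\|\cdot\|_Q$-distance $D$ of $z$, *move* to $y\leftarrow(1-\tau)y+\tau\bar z$. Here $\bar z$ averages the $K'$ centers immediately before the feeds. Otherwise leave $y$ unchanged.

The epoch ends after $\lceil R/\tau\rceil$ moves. The function $r_j(p+\sigma Q^{-1/2}\xi)$ is $2$-Lipschitz in $\xi$. By Gaussian concentration, all estimates are within $1/R$, except with negligible probability.

We analyze the test up to the first time, if any, that (12) fails. Every fed function has $\varphi_a(x^*)=0$. Lemma 5.1 therefore gives, over all epochs together,

$$
\frac{\eta\sigma}2\sum_iP_i(\widehat a_i)\le dR,\qquad\sum_i\|z_{i+1}-z_i\|_{Q_i}\le7dR^2. \tag{13}
$$

**Part 3: progress.** Consider the convex function

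$$
H_Q(y)=\frac1R\ln\sum_je^{R\,r_{j,Q}(y)}=\max_{\pi'}\Big\{\sum_j\pi'_jr_{j,Q}(y)+\frac{\operatorname{Ent}(\pi')}R\Big\},
$$

where $\pi'$ ranges over probability vectors and $\operatorname{Ent}$ is Shannon entropy. It is $O(\sqrt d)$ at the start of an epoch. By (2), it cannot increase in a step without a move.

In a step with a move, apply Lemma 5.2 to the state $(z_i,Q_i)$ before the $i$th feed. Since $a(z_i)+S_i(a)=2P_i(a)$,

$$
\mathbf E\,r_j(Y)\le(1-\tau)r_{j,Q}(y)+2\tau\int P_i\,d\nu_j+\mathrm{negl}.
$$

The Lipschitz bound gives $|\mathbf E\,r_j(Y)-r_{j,Q}(p)|\le1/R$. Hence the weights $\pi'_j\propto e^{R\,\mathbf Er_j(Y)}$ satisfy $\pi'_j\le e^4\pi_j$. Using these weights in the variational formula yields

$$
H_{Q_i}\big((1-\tau)y+\tau z_i\big)\le(1-\tau)H_Q(y)+\frac{\tau\ln n}R+2e^4\tau\int P_i\,d\nu+\mathrm{negl}.
$$

Average over $i$, using convexity and (2). A move in step $t$ satisfies the same inequality, with the integral term replaced by

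$$
e_t=\frac{2e^4\tau}{K'}\sum_{i=1}^{K'}\int P_i\,d\nu\ge0 .
$$

Define $e_t$ by this formula for steps without a move as well. Given $\nu$, each sample is independent of the learner's state before it. Thus (13) implies

$$
\mathbf E\sum_te_t=O\Big(\frac{\tau dR}{K'\eta\sigma}\Big)=O(1/R).
$$

With probability $1-O(1/R)$, this sum is at most $1/100$. On that event, every epoch ends with

$$
H_Q(y)\le O(\sqrt d\,e^{-R})+\frac{\ln n}R+\frac1{100}+\mathrm{negl}\le\frac1{28}.
$$

**Part 4: restoring the invariant.** A standard Gaussian exceeds $1$ with probability greater than $1/7$. Every normalized piece of $r_j$ therefore satisfies

$$
\widehat a(y)+\sigma\|\nabla\widehat a\|_Q^*\le7r_{j,Q}(y)\le\frac14 .
$$

Clearing the denominator gives

$$
a\Big(\frac{4y+x_0}5\Big)+\frac{4\sigma}5\|\nabla a\|_Q^*\le u+\frac{2G}5 .
$$

Replace $x_0$ by $(4y+x_0)/5$ and $G$ by $G/2$. Then (12) holds again, so it never fails on the event above.

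**Part 5: cost.** By (13), at most $7dR^2/D\le1/\tau$ steps have no move. A test thus has $\widetilde O(1/\tau)$ steps. Each takes $O(R)$ rounds and $\widetilde O(n+K')$ queries. Substituting the values of $\tau$ and $K'$ completes the proof. ∎

## G Lower Bounds

**Corollary G.1** (Linear speedup). *If the following conditions hold*

- *The input is a maximum of at most $d^{c}$ pieces, for a fixed $c\ge1$.*
- *$d^{-O(1)}\le\epsilon\le c_0/\sqrt d$, for a sufficiently small absolute constant $c_0$.*
- *At most $q\le\sqrt d$ queries are allowed per round.*

*Then the randomized round complexity of minimization over $\mathbb B$ is $\widetilde\Theta(d/q)$.*

*Proof.* Apply Theorem F.1 with $n=1$, and split each round into groups of $q$ queries. This takes $\widetilde O(\sqrt d+d/q)$ rounds.

For the lower bound, we use [GKNS20, Theorem 3 and its proof]. They show that minimizing $\max_i s_ix_i$ over $\mathbb B$ to error $c_0/\sqrt d$, for unknown $s\in\{-1,1\}^d$, requires $\Omega(d)$ randomized first-order queries. ∎

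**Lemma G.2** (Upload cost). *If the following conditions hold*

- *$d\ge6$ and $\epsilon<1/(16m^2d^2)$.*
- *A protocol solves every federated ERM instance with $n=md$ and $w=1$ with probability at least $2/3$.*

*Then its clients upload at least $md/10$ bits in the worst case.*

*Proof.* Give client $i$ an independent uniform string $b_i\in\{0,1\}^d$ and the losses $\frac14(x_k-b_{ik}/\sqrt d)^2$ on $\mathbb B$, for $k\le d$. Then

$$
x^*=\frac1{m\sqrt d}\sum_ib_i,\qquad F(x)-F^*=\frac{|x-x^*|^2}{4d}.
$$

An $\epsilon$-solution therefore determines $\sum_ib_i$ exactly.

Suppose fewer than $md/10$ bits are always uploaded. By Markov's inequality, some client $i$ uploads at least $d/2$ bits with probability at most $1/5$. Fix all other inputs and all randomness. As usual, messages are self-delimiting, so the output is determined by the bits that client $i$ sends. Transcripts shorter than $d/2$ can be correct for fewer than $2^{d/2+1}$ values of $b_i$. The success probability is at most $1/5+2^{1-d/2}<2/3$, a contradiction. ∎
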